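\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\par{\it Proof.}}{~~$\bullet$\par\medskip}

\def\Same{\hbox{\sf same}}
\def\half{\tfrac{1}{2}}
\def\one{\mathbf{1}}
\def\e{\mathbf{e}}
\def\Rp{R_{\rm perm}}
\def\Rm{R_{\rm maj}}
\def\Ap{A_{\rm perm}}
\def\Am{A_{\rm maj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Error of Posteriors Reconstructed from Bayesian Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With two classes, the Bayesian similarity $P(\Same|x,x')$ determines the
class posterior up to the names of the classes. With more classes, it can be
shared by posteriors with different decision regions. This paper determines
how much is lost by using the wrong one, with no identifiability assumption.

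The paper first shows that every posterior with the correct similarity has,
after the best permutation of its labels, at most $(3+\sqrt2)/2\approx2.207$
times the Bayes error. If each decision region is named by its most frequent
class, the factor is $2$. Both constants are sharp.

It then considers problems with small Bayes accuracy $A^*$. An arbitrary
reconstruction has accuracy at least $(A^*)^4$, and a well chosen one has
accuracy at least $(A^*)^2$. Both bounds are asymptotically exact, the second
for every deterministic rule of choice.

Finally, the paper shows that no procedure, even a randomized one, can
guarantee accuracy above $(2+o(1))(A^*)^{3/2}$ if it obtains its decision
regions from the similarity and uses labels only to match them to classes.
\end{abstract}

\section{Introduction}

The Bayesian similarity $P(\Same|x,x')$ is the probability that independent
samples with feature vectors $x$ and $x'$ carry the same label. Mahamud and
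Hebert \cite{MH} use it to select nearest neighbors. The resulting guarantee
is like that of Cover and Hart \cite{CH} for ordinary nearest neighbors, whose
asymptotic accuracy is at least the square of the Bayes accuracy, and whose
error is therefore at most twice the Bayes error.

Breuel \cite{Breuel} proposed to remove this factor of two by solving for a
posterior that has the given similarity and then using labeled samples to name
its classes. He proved that this is asymptotically Bayes-optimal for two
classes. For more classes, he sketched a counting argument that the posterior
is again determined up to permutation. Essentially the same procedure is now
used with neural networks: Hsu et al.\ \cite{Hsu} fit inner products of
softmax outputs to same/different labels and then match outputs to classes.

Later analyses have been of two kinds. Bao et al.\ \cite{Bao} relate pairwise
error exactly to classification error, but only for two classes. The
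multi-class results give conditions under which the solution is unique.
Conditions are needed because a symmetric nonnegative factorization can often
be rotated \cite{HSS}. The closest work is that of Nguyen, Ibrahim and Fu
\cite{NIF}, who recover the posterior when every class has an unambiguous
sample, or when the posteriors are ``sufficiently scattered.'' Friedbaum,
Adiga and Tandon \cite{FAT} recover it under symmetry and diagonal dominance
conditions on a matrix of class overlaps. These results give no bound on the
error when their conditions fail.

This paper finds the exact worst case over all classification problems. The
error of a reconstructed posterior is always within a universal constant of
the Bayes error. That constant is $(3+\sqrt2)/2$, which is larger than the
factor that reconstruction was meant to remove (Theorem~\ref{factor}). When
the Bayes accuracy is small, even the best choice of reconstruction matches
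the Cover--Hart bound only to leading order (Theorem~\ref{powers}). Part of
the loss persists for every way of deriving decision regions from the
similarity (Theorem~\ref{any}). The questions that remain open are listed at
the end.

\section{Reconstructed Posteriors}

Let feature vectors $x\in\mathbb X$ have distribution $P(x)$, and let there be
$c$ classes. We write $q(x)$ for the probability vector with entries
$q_j(x)=P(\omega=j|x)$, so that
\[
S(x,x') := P(\Same|x,x') = \ip{q(x)}{q(x')}.
\]
Put $a(x)=\max_j q_j(x)$ and $\kappa(x)=S(x,x)$. The Bayes accuracy is
$A^*=E\,a(x)$ and the Bayes error is $R^*=1-A^*$. Norms are Euclidean, $\e_j$
is the $j$th unit vector, and $\one$ is the vector of ones.

\begin{Definition}
A {\em reconstruction} assigns to each $x$ a probability vector
$p(x)\in\mathbb R^c$ so that $\ip{p(x)}{p(x')}=S(x,x')$ for all $x,x'$. Its
{\em decision regions} are a measurable partition $D_1,\ldots,D_c$ of
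$\mathbb X$ with $p_i(x)=\max_k p_k(x)$ on $D_i$; ties may be broken in any
way. A {\em naming} is a map $\pi$ from regions to classes, and its error is
\[
1-\sum_i\int_{D_i}q_{\pi(i)}(x)\,dP(x).
\]
We write $\Rp(p)$ for the least error of a permutation $\pi$, and $\Rm(p)$ for
the least error of any naming. The corresponding accuracies are $\Ap=1-\Rp$
and $\Am=1-\Rm$.
\end{Definition}

Permutations are what is used in \cite{Breuel,Hsu,NIF}. The best unrestricted
naming gives each region its most frequent class, and $\Rm\le\Rp$. There are
finitely many namings, so either optimum is reached asymptotically by
minimizing the error on a labeled sample.

Since $p$ and $q$ have the same inner products, the correspondence
$q(x)\mapsto p(x)$ extends to a linear isometry between their spans. Hence
there is an orthogonal matrix $U$ with
\begin{equation}\label{orth}
p(x)=Uq(x)\qquad\hbox{for all $x$.}
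\end{equation}
The largest entry of a probability vector is at least its squared norm, so
\begin{equation}\label{maxnorm}
p_i(x)\ge\kappa(x)\ge a(x)^2\qquad\hbox{for $x\in D_i$.}
\end{equation}

The matrix $U$ need not be a permutation. If $c=3$ and all $q(x)$ lie in the
disk inscribed in the probability simplex, every rotation of that disk gives a
reconstruction. The equations counted in \cite[Section 4]{Breuel} can
therefore have infinitely many solutions, however many points are used.

To obtain permutations, we will use Birkhoff's theorem \cite{Birkhoff} in the
following form. If a nonnegative square matrix $(\lambda_{ij})$ has all row
and column sums at most $1$, then there is a random permutation $\pi$ with
$\Pr(\pi(i)=j)\ge\lambda_{ij}$ for all $i,j$.

\section{Relationship between $\Rp$, $\Rm$ and the Bayes Error}

Throughout this section, let
\[
\rho=\frac{3+\sqrt2}{2}.
\]
We begin with two examples, and then show that nothing worse can happen.

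A reconstruction can {\em merge} classes. Take four classes and three equally
likely points, and let $q$ and $p$ be given by the rows of
\[
\frac16\begin{pmatrix}4&1&1&0\\1&4&1&0\\1&1&4&0\end{pmatrix}
\qquad\hbox{and}\qquad
\frac12\begin{pmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\end{pmatrix}.
\]
In both cases $S$ is $\half$ on the diagonal and $\frac14$ elsewhere. With all
three points in $D_4$, we get $\Rm=\frac23=2R^*$. The ties are not essential.
Moving each row of both matrices a fraction $\epsilon$ of the way to the mean
row keeps the similarities equal, makes $p_4$ the strict maximum, and changes
the ratio by $O(\epsilon)$.

A reconstruction can also {\em split} a class. For $c\ge3$, let $\alpha>\half$
and $\beta$ solve $\alpha+(c-1)\beta=1$ and $\alpha^2+(c-1)\beta^2=\half$. On
two equally likely points $x_\pm$, and for small $\epsilon>0$, put
\[
q(x_\pm)=(\alpha,\beta\pm\epsilon,\beta\mp\epsilon,\beta,\ldots,\beta),\qquad
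p(x_\pm)=(\half\pm\epsilon,\half\mp\epsilon,0,\ldots,0).
\]
In both cases $S$ is $\half+2\epsilon^2$ on the diagonal and
$\half-2\epsilon^2$ elsewhere. The two points lie in different regions, and a
permutation can give the name $1$ to only one of them. Thus $R^*=1-\alpha$ and
$\Rp=1-(\alpha+\beta+\epsilon)/2$. As $\epsilon\to0$, the ratio tends to $7/4$
for $c=3$ and to more than $2$ for $c=6$. As $c\to\infty$, we have
$\alpha\to1/\sqrt2$ and $\beta\to0$, and the ratio tends to
\[
\frac{1-1/\sqrt8}{1-1/\sqrt2}=\rho.
\]
In either example, adding an unambiguous point of a new class makes $R^*$ as
small as we like without changing the ratio.

For the upper bounds, we will construct a random naming that is good at every
point. The first two lemmas deal with several classes that share a region.
The third deals with several regions that compete for one class.

\begin{Lemma}\label{far}
Let $x,x'\in D_i$ satisfy $q_j(x)>\half$ and $q_k(x')>\half$ with $j\ne k$,
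and let $\kappa(x)\ge\kappa(x')$. If $\|q(x)-q(x')\|^2>\half$, then
\begin{itemize}
\item[(a)] $a(x')<0.542$, and
\item[(b)] $q_j(y)\ge2a(y)-1$ for every $y\in D_i$.
\end{itemize}
\end{Lemma}

\begin{Proof}
Write $\kappa=\kappa(x)$ and $\kappa'=\kappa(x')$. By Equation~\ref{maxnorm},
$S(x,x')\ge p_i(x)p_i(x')\ge\kappa\kappa'$. Therefore
\[
\half<\kappa+\kappa'-2\kappa\kappa'=\half-2(\kappa-\half)(\kappa'-\half),
\]
and so $\kappa>\half>\kappa'$. Define $\tau\in(\half,1]$ by
$\kappa=\tau^2+(1-\tau)^2$, and put $\eta=(1-\tau)/\tau$. The largest entry
$t$ of a probability vector of squared norm $\kappa$ satisfies $t>\half$ and
$t^2+(1-t)^2\ge\kappa$, hence $t\ge\tau$. Thus $p_i(x)\ge\tau$ and
$q_j(x)\ge\tau$. For every $y\in D_i$, it follows that
\[
\tau\kappa(y)\le S(x,y)\le\tau q_j(y)+(1-\tau)a(y),
\]
and consequently
\begin{equation}\label{pull}
\kappa(y)-q_j(y)\le\eta\,a(y).
\end{equation}
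The bound $S(x,x')\ge\tau\kappa'$ also gives
\[
\half<\kappa+\kappa'-2\tau\kappa'=\half+(2\tau-1)(\tau-\half-\kappa').
\]
Hence $\tau>\half+\kappa'$, that is,
\begin{equation}\label{eta}
\eta<\frac{1-2\kappa'}{1+2\kappa'}.
\end{equation}

(a) Write $b=a(x')$ and $w=q_j(x')$, so that $\kappa'\ge b^2+w^2$. Since
$1+2\kappa'\ge1+2b^2\ge\sqrt8\,b$, Equations~\ref{pull} and~\ref{eta} give
$\kappa'-w<(1-2\kappa')/\sqrt8$. With $C=1+2/\sqrt8$, this implies
\[
Cb^2<\frac1{\sqrt8}+w-Cw^2\le\frac1{\sqrt8}+\frac1{4C}=\frac12 .
\]
So $b<(2C)^{-1/2}<0.542$.

(b) Since $\kappa'>\frac14$, Equation~\ref{eta} gives $\eta<\frac13$.
Equation~\ref{pull} then gives $w\ge b^2-b/3>\frac1{12}$. Thus
$\kappa'>\frac{37}{144}$, and a second use of Equation~\ref{eta} gives
$\eta<\frac{35}{109}<2\sqrt{10}-6$.

Suppose that $q_j(y)<2a(y)-1$ for some $y\in D_i$. Write $q_j(y)=2t-1$, where
$\half\le t<a(y)$. As $q_j(y)<a(y)$, we have $\kappa(y)\ge a(y)^2+q_j(y)^2$.
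The function $u^2-\eta u$ increases for $u\ge\half$, so Equation~\ref{pull}
yields
\begin{align*}
0&\ge t^2-\eta t+(2t-1)^2-(2t-1)\\
 &=5t^2+2-(6+\eta)t\;\ge\;(2\sqrt{10}-6-\eta)\,t\;>\;0,
\end{align*}
a contradiction.
\end{Proof}

Apart from the situation in Lemma~\ref{far}, then, the posteriors in a region
that have different majority classes are close together. In that case the
region can be named at random so as to serve all of them.

\begin{Lemma}\label{row}
Let $q^1,\ldots,q^m\in\mathbb R^c$, $m\le c$, be probability vectors with
$\|q^j-q^k\|^2\le\half$ for all $j,k$. Let $a_j=q^j_j$ and
$0<d_j\le2a_j-1$. Then there are $\lambda_j\in[0,d_j/a_j]$ such that
\[
\sum_{k=1}^m\lambda_k\le1\qquad\hbox{and}\qquad
\sum_{k=1}^m\lambda_kq^j_k\ge d_j\quad\hbox{for all $j$.}
\]
\end{Lemma}

\begin{Proof}
The continuous map
\[
\lambda_j\mapsto\frac1{a_j}\max\Big\{0,\;d_j-\sum_{k\ne j}\lambda_kq^j_k\Big\}
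\]
sends the box $\prod_j[0,d_j/a_j]$ into itself. By Brouwer's theorem, it has a
fixed point $\lambda$. (This is the usual way of producing an equilibrium;
compare \cite{Nash}.) At the fixed point, $\sum_k\lambda_kq^j_k\ge d_j$ for
all $j$, with equality when $\lambda_j>0$.

Suppose that $\Lambda=\sum_k\lambda_k>1$. Discard the indices with
$\lambda_j=0$, renumber, and again write $m$ for the number that remain. Put
$w=\lambda/\Lambda$ and $s_j=2a_j-1$. Then
\begin{equation}\label{neg}
\theta_j:=\sum_kw_kq^j_k-s_j=d_j/\Lambda-s_j<0\qquad\hbox{for all $j$.}
\end{equation}
Define an $m\times m$ matrix by $B_{jk}=q^j_k-\half s_j-\half\delta_{jk}$, so
that $\theta=Bw+\half(w-s)$. Its diagonal is zero. For $j\ne k$, the
Cauchy--Schwarz inequality gives
\[
B_{jk}+B_{kj}=1-\ip{q^j-q^k}{\e_j-\e_k}\ge0 .
\]
So $B+B^T$ has nonnegative entries. Because $q^j$ is a probability vector,
$(B\one)_j\le\half(1-ms_j)$. Summing over $j$ and using $\one^TB\one\ge0$
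gives $\sum_js_j\le1$.

We now average $\theta$ in two ways. Using $w^TBw\ge0$ and $\|w\|^2\ge1/m$,
\[
\sum_jw_j\theta_j\ge\frac1{2m}-\frac{\ip ws}2 .
\]
Using $\sum_js_j\le1=\sum_jw_j$ and $\one^TBw\ge-w^TB\one$,
\[
\frac1m\sum_j\theta_j\ge-\frac1m\,w^TB\one\ge-\frac1{2m}+\frac{\ip ws}2 .
\]
The two averages have a nonnegative sum, which contradicts
Equation~\ref{neg}.
\end{Proof}

For a permutation, we also have to check that no class is requested with total
probability greater than one.

\begin{Lemma}\label{col}
Fix a class $j$. Let $x_1,\ldots,x_m$ lie in distinct regions, and let
$a_l=q_j(x_l)>0$. Then
\[
\sum_{l=1}^m\frac{1-\rho(1-a_l)}{a_l}\le1 .
\]
\end{Lemma}

\begin{Proof}
Since $1/(\rho-1)=2\sqrt2-2$, the claim is equivalent to
\begin{equation}\label{harm}
\sum_l\frac1{a_l}\ge m+(2\sqrt2-2)(m-1).
\end{equation}
This is clear for $m=1$, so let $m\ge2$. Let $x_l\in D_{i_l}$, and write $u_T$
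for the uniform probability vector on a set $T$ of indices. Decomposing
$p(x_l)$ into its level sets expresses it as a convex combination of vectors
$u_T$ with $i_l\in T$. We first show that
\begin{equation}\label{pairs}
\sum_{l<n}a_la_n\le\sum_{l<n}\ip{p(x_l)}{p(x_n)}
\le\frac14\binom m2+\frac{m-1}4 .
\end{equation}
The first inequality holds because $S(x_l,x_n)\ge a_la_n$. The middle
expression is affine in each $p(x_l)$, so for the second inequality we may
replace $p(x_l)$ by some $u_{T_l}$ with $i_l\in T_l$. Order these sets by
increasing size, and let $l<n$. If $T_l\not\subseteq T_n$, then
$\ip{u_{T_l}}{u_{T_n}}\le(|T_l|-1)/|T_l|^2\le\frac14$. Otherwise, the inner
product is $1/|T_n|$, and $i_l\in T_n\setminus\{i_n\}$. For a fixed $n\ge2$,
the total excess over $\frac14$ is therefore at most
$(|T_n|-1)\max\{0,1/|T_n|-\frac14\}\le\frac14$. This proves
Equation~\ref{pairs}.

By Equation~\ref{pairs}, the products $a_la_n$ have mean at most $(m+2)/(4m)$.
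Two uses of the inequality of arithmetic and geometric means give
\[
\sum_l\frac1{a_l}\ge m\Big(\prod_la_l\Big)^{-1/m}\ge
F(m):=2m\sqrt{\frac m{m+2}} .
\]
For $m=2$, this is exactly Equation~\ref{harm}. For $m=4$, we have
$F(4)>6.53$, while the right side of Equation~\ref{harm} is less than $6.49$.
For real $m\ge4$, put $t=\sqrt{m/(m+2)}$; then
$F'(m)=3t-t^3>1.9>2\sqrt2-1$. This settles all $m\ge4$.

Let $m=3$. The unit vector $v=U\e_j$ satisfies $a_l=\ip v{p(x_l)}$. Let $i_0$
be the index of a largest entry of $v$. We may assume that $i_2,i_3\ne i_0$.
For $l=2,3$, there is a set $T_l\ni i_l$ with $a_l\le\ip v{u_{T_l}}$. Adding
$i_0$ to $T_l$ does not decrease this average, so assume $i_0\in T_l$. Then
\[
(a_2+a_3)^2\le\|u_{T_2}+u_{T_3}\|^2\le\tfrac32 .
\]
Indeed, the squared norm is $\half+\half+\frac24$ if both sets have two
elements, and at most $\half+\frac13+\frac23$ otherwise. Thus
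$b=\sqrt{a_2a_3}$ satisfies $b^2\le\frac38$. Equation~\ref{pairs} gives
$2ba_1+b^2\le\frac54$, so that
\[
\sum_l\frac1{a_l}\ge\frac2b+\frac{2b}{5/4-b^2}.
\]
For $b^2\le\frac38$, the derivative of the right side is at most
$-\frac{16}3+\frac{208}{49}<0$. Its value is therefore at least
$\frac{160}{21}\sqrt{3/8}>4.66>4\sqrt2-1$, as required.
\end{Proof}

The examples and the three lemmas combine to give the main result.

\begin{Theorem}\label{factor}
For every classification problem and every reconstruction $p$,
\[
\Rp(p)\le\frac{3+\sqrt2}2\,R^*\qquad\hbox{and}\qquad\Rm(p)\le2R^* .
\]
The first constant is the smallest that is valid for all $c$. The second is
attained for every $c\ge4$.
\end{Theorem}

\begin{Proof}
The examples show sharpness; for $c>4$, pad the first one with zeros. For the
upper bounds, fix a Bayes rule for $q$. Whenever the part of $D_i$ on which
this rule decides $j$ has positive probability, replace it by a single point
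$x_{ij}$ that carries this probability and the conditional means of $p$ and
$q$. Equation~\ref{orth} still holds, $i$ and $j$ still index largest entries
of $p$ and $q$, and all errors are unchanged. Write $a_{ij}=a(x_{ij})$.

Put $d_{ij}=1-\rho(1-a_{ij})$, and call $x_{ij}$ active if $d_{ij}>0$. An
active point has $a_{ij}>1-1/\rho>0.546$. By Lemma~\ref{far}(a), the
posteriors of the active points in one region have squared distances at most
$\half$. Apply Lemma~\ref{row} to them to obtain weights $\lambda_{ij}$, and
set all other $\lambda_{ij}$ to zero. The rows of this matrix have sums at
most $1$. Since $\lambda_{ij}\le d_{ij}/a_{ij}$ at active points,
Lemma~\ref{col} shows that the columns do too.

Birkhoff's theorem now gives a random permutation whose expected accuracy at
each active $x_{ij}$ is at least $d_{ij}$. The same holds trivially at the
other points. Its expected error at $x_{ij}$ is thus at most $\rho(1-a_{ij})$,
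and so some permutation has total error at most $\rho R^*$.

For $\Rm$, put $d_{ij}=2a_{ij}-1$ instead, and treat each region separately.
If two of its active points have posteriors at squared distance greater than
$\half$, then Lemma~\ref{far}(b) gives a name with accuracy at least $d_{ij}$
at every point of the region. Otherwise, Lemma~\ref{row} gives a random name
with this property. Hence $\Rm(p)\le2R^*$.
\end{Proof}

A trained model reproduces $S$ only approximately. Its regions and errors are
defined as before, and the bounds carry over.

\begin{Corollary}
For every $c$ and $\epsilon>0$, there is a $\delta>0$ such that, in every
$c$-class problem, every posterior model $p$ with
$E\,|\ip{p(x)}{p(x')}-S(x,x')|\le\delta$ for independent $x,x'$ satisfies
$\Rp(p)\le\rho R^*+\epsilon$ and $\Rm(p)\le2R^*+\epsilon$.
\end{Corollary}

\begin{Proof}
Otherwise, take counterexamples to one of the bounds with $\delta\to0$. Each
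defines a distribution on the compact set of triples $(p,q,i)$ in which $p,q$
are probability vectors and $p_i=\max_kp_k$. Pass to a weakly convergent
subsequence. The Bayes error and the error of each naming are integrals of
continuous functions, so the limit violates the corresponding bound of
Theorem~\ref{factor}. But $|\ip p{p'}-\ip q{q'}|$ is continuous and has mean
zero in the limit, so it vanishes for all pairs in the support.
Theorem~\ref{factor} therefore applies with that support as $\mathbb X$, a
contradiction.
\end{Proof}

By Pinsker's inequality, this covers every model whose expected pairwise
cross-entropy, the loss used in \cite{Hsu,NIF}, is close enough to that of the
true posterior.

\section{Many-Class Case}

With many classes, the Bayes accuracy can be small and still far above chance.
A constant factor in the error then says nothing, and we should compare
accuracies.

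The matrix $(U_{ij}^2)$ is doubly stochastic. As in the argument of Hoffman
and Wielandt \cite{HW}, we apply Birkhoff's theorem to it. At $x\in D_i$, the
resulting random permutation has expected accuracy
\[
\sum_jU_{ij}^2q_j(x)\ge\Big(\sum_jU_{ij}q_j(x)\Big)^2=p_i(x)^2 .
\]
Call $\hat A(p)=E\max_ip_i(x)$ the {\em confidence} of $p$. By Jensen's
inequality and Equation~\ref{maxnorm},
\begin{equation}\label{conf}
\Ap(p)\ge\hat A(p)^2\ge(A^*)^4 .
\end{equation}
Confidence can be evaluated without labels. A most confident reconstruction
exists, because the orthogonal matrices $U$ for which $Uq$ is a reconstruction
form a compact set. Its confidence is at least $\hat A(q)=A^*$.

The matching examples use one observation. A class with posterior $\alpha$ on
a set, and zero elsewhere, can be {\em divided} into $k^2$ classes with
posterior $\alpha/k$ on that set. This leaves $S$ unchanged and multiplies the
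total posterior mass of the class by $k$.

Let $x=(r,s)$ be uniform on an $M\times M$ grid, where $M\ge2$. For integers
$k,l\ge2$, put
\[
\alpha=\frac{l-1}{kl-1},\qquad\beta=\frac{k-1}{kl-1},
\qquad\hbox{so that}\quad\alpha+l\beta=k\alpha+\beta=1 .
\]
Start with a class of weight $\alpha$ on each row and a class of weight
$\beta$ on each column. Dividing each column class into $l^2$ classes gives a
posterior $q$. Dividing each row class into $k^2$ classes instead gives a
posterior $q'$. Pad them with zeros to the same length. Both have similarity
\begin{equation}\label{grid}
S((r,s),(r',s'))=\alpha^2\delta_{rr'}+\beta^2\delta_{ss'} .
\end{equation}
The grid also admits compromises between $q$ and $q'$. We will exclude them by
adding three points whose similarities can be realized in only two ways.

\begin{Lemma}\label{switch}
Let $g,g'$ be nonnegative vectors of any length with $\|g\|^2=\|g'\|^2=25$ and
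$\ip g{g'}=15$, and let the entries of $g+g'$ sum to $12$. Up to order and
zero coordinates, $\{g,g'\}=\{(5,0),(3,4)\}$.
\end{Lemma}

\begin{Proof}
The vectors $h=g+g'$ and $d=g-g'$ are orthogonal, with squared norms $80$ and
$20$. Let $h_1$ be the largest entry of $h$. Then $h_1\ge80/12>6$ and
$h_1^2+(12-h_1)^2\ge80$, so $h_1\ge8$. Bessel's inequality gives
$h_1^2/80+d_1^2/20\le1$. Therefore
\[
60\ge4g_1g'_1=h_1^2-d_1^2\ge\tfrac54h_1^2-20\ge60 .
\]
Hence $h_1=8$ and $|d_1|=2$, that is, $\{g_1,g'_1\}=\{5,3\}$. The other
entries of $h$ have sum $4$ and sum of squares $16$, so just one is nonzero.
The norms of $g$ and $g'$ determine the rest.
\end{Proof}

\begin{Theorem}\label{powers}
\begin{itemize}
\item[(a)] Every reconstruction has $\Ap\ge(A^*)^4$. There are problems with
$A^*\to0$ that have a reconstruction with $\Am=(1+o(1))(A^*)^4$.
\item[(b)] A most confident reconstruction has $\Ap\ge(A^*)^2$. For every
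$k\ge2$, there are two problems with the same $P(x)$, the same $S$, and
$A^*=1/(k+1)$, such that every reconstruction has
$\Am\le(A^*)^2/(1-A^*)$ on at least one of them.
\end{itemize}
\end{Theorem}

\begin{Proof}
The two guarantees follow from Equation~\ref{conf}.

For the example in (a), take the grid with $l=k(k-1)$, true posterior $q$, and
reconstruction $q'$. Then $A^*=\alpha\sim1/k$. Since $\beta>\alpha/k$, the
decision regions of $q'$ are the columns. Their accuracy is
$\Am=\max\{\beta/l,\alpha/M\}$, which is $\beta/l\sim k^{-4}$ when $M$ is
large enough.

For (b), take $M=l=k$, so that $\alpha=\beta=1/(k+1)$. Put
\[
\mu=\frac{1-2\alpha}{7-12\alpha},\qquad\nu=\frac2{7-12\alpha},
\qquad\hbox{so that}\quad7\mu+\nu\alpha=5\mu+\nu(1-\alpha)=1 .
\]
Add two new classes, which vanish on the grid, and three points $y,y',z$.
Extend $q$ as follows, with all unspecified entries zero:
\begin{itemize}
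\item $q(z)$ is $(\frac23,\frac13)$ on the new classes;
\item $q(y)$ is $\mu(3,4)$ on the new classes and agrees with $\nu q(1,1)$ on
the row classes;
\item $q(y')$ is $\mu(5,0)$ on the new classes and agrees with $\nu q(1,1)$ on
the column classes.
\end{itemize}
Extend $q'$ in the same way, with $(3,4)$ and $(5,0)$ exchanged. These are
probability vectors, and $q$ and $q'$ still have the same similarity. We give
the new points probability zero, so that $A^*=\alpha$ in both problems. (A
small positive probability would change the accuracies by arbitrarily little.)

Let $p$ be any reconstruction. By Equation~\ref{orth}, it inherits from $q$
the linear relations
\begin{align}
p(r,s)+p(r',s')&=p(r,s')+p(r',s),\label{rect}\\
p(y)+p(y')&=\nu\,p(1,1)+12\mu\,p(z).\label{link}
\end{align}
Consider a class of $p$ that does not vanish on the grid. By
Equation~\ref{grid}, any two grid points in its support share a row or a
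column, so all of them lie on one line. By Equation~\ref{rect}, the class is
constant on that line. The weights of the classes belonging to one line have
sum of squares $\alpha^2$. Since each $p(r,s)$ sums to one, the classes of
every row have the same total weight $L$, and those of every column have total
weight $1-L$.

All these line classes vanish at $z$, which has similarity zero to the grid.
The classes of row $1$ vanish at $y'$, because $S(y',(1,2))=0$. Likewise, the
classes of column $1$ vanish at $y$. By Equation~\ref{link}, the line classes
therefore contribute to $p(y)$ exactly $\nu$ times the row part of $p(1,1)$,
and to $p(y')$ exactly $\nu$ times its column part.

Write the remaining parts of $p(y)$ and $p(y')$ as $\mu g$ and $\mu g'$. We
have $S(y,y)=S(y',y')=\nu^2\alpha^2+25\mu^2$ and $S(y,y')=15\mu^2$. Together
with Equation~\ref{link}, this shows that $g,g'$ satisfy the hypotheses of
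Lemma~\ref{switch}. So $\nu L$ is $1-7\mu$ or $1-5\mu$; that is, $L=\alpha$ or
$L=1-\alpha$.

Suppose that $L=\alpha$. Then each row has a single class, of weight $\alpha$.
The weights on a column have sum $1-\alpha>\alpha$ and sum of squares
$\alpha^2$, so each is strictly less than $\alpha$. On the grid, the decision
regions of $p$ are therefore the rows. When the true posterior is $q'$, every
name for a row has accuracy at most $\alpha/k=\alpha^2/(1-\alpha)$. If
$L=1-\alpha$, the regions are the columns, and the same holds when the true
posterior is $q$.
\end{Proof}

A deterministic rule that selects a reconstruction from $S$ and $P(x)$ makes
the same selection in the two problems of part (b). To leading order, its
guarantee is thus no better than the Cover--Hart bound $(A^*)^2$.

\section{Arbitrary Decision Regions}

Decision regions need not come from a posterior. Let us allow any
{\em region procedure}: a possibly randomized method that is given $S$, $P(x)$
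and $c$, and returns a partition of $\mathbb X$ into $c$ regions. We grant it
the permutation that is best for the true posterior. The obstacle for such a
procedure is that one partition cannot agree with several different Bayes
rules.

For three classes, let $x$ be uniform on six points, arranged in a cycle, at
which $3q(x)$ is
\[
(2,1,0),\ (2,0,1),\ (1,0,2),\ (0,1,2),\ (0,2,1),\ (1,2,0).
\]
The posterior $q'=\frac23\one-q$ has the same similarity, and both have
$R^*=\frac13$. Neighbors on the cycle have the same Bayes class under exactly
one of $q$ and $q'$. Fix a partition and a permutation for each posterior. Let
$G$ and $G'$ be the sets on which the resulting classifiers agree with the
respective Bayes rules. Two neighbors in $G\cap G'$ would have to be both in
the same region and in different regions. So $|G\cap G'|\le3$ and
$|G|+|G'|\le9$. The average of the two errors is at least
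\begin{equation}\label{hex}
\frac23-\frac13\cdot\frac{|G|+|G'|}{12}\ge\frac5{12}=\frac54R^* .
\end{equation}

For many classes, let $k\ge2$, $M=k^3$ and $\alpha=1/(k^2-k+1)$, and let $x$
be uniform on $\{1,\ldots,M\}^k$. For each coordinate $t$ and value $r$, start
with a class of weight $\alpha$ on $\{x_t=r\}$. Define $q^t$ by leaving the
classes of coordinate $t$ intact and dividing every other class into $k^2$
classes. The mass at each point is $\alpha+(k-1)k\alpha=1$. All $k$ posteriors
have the same similarity, the same number of classes, and $A^*=\alpha$. At
each point, every class but the Bayes class has posterior at most $\alpha/k$.

Again fix a partition and a permutation for each posterior, and let $G_t$ be
the set on which the classifier for $q^t$ agrees with its Bayes rule. On
$G_t$, the value $x_t$ and the region containing $x$ determine each other.
Hence, for $s\ne t$, the value $x_s$ is a function of $x_t$ on $G_s\cap G_t$,
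and $P(G_s\cap G_t)\le1/M$. By inclusion and exclusion,
$\sum_tP(G_t)\le1+\binom k2/M\le1+1/k$. The average of the $k$ accuracies is
therefore at most
\begin{equation}\label{cube}
\frac\alpha k+\frac\alpha k\sum_tP(G_t)\le\Big(2+\frac1k\Big)\alpha^{3/2}.
\end{equation}

Equations~\ref{hex} and~\ref{cube} hold for every partition, and so also in
expectation for a random one. Within each family, a region procedure receives
the same input for every posterior. This proves the following.

\begin{Theorem}\label{any}
Every region procedure has expected error at least $\frac54R^*$ on some
three-class problem with $R^*=\frac13$. For every $k\ge2$, it has expected
accuracy at most $(2+1/k)(A^*)^{3/2}$ on some problem with
$A^*=1/(k^2-k+1)$.
\end{Theorem}

\section{Discussion}

For two classes, reconstruction from $P(\Same|x,x')$ lowers the nearest
neighbor factor of two to one. This paper has shown what remains of that
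result for general $c$. A posterior with the right similarity always has error
within a factor $(3+\sqrt2)/2$ of the Bayes error, even when the uniqueness
conditions of \cite{NIF,FAT} fail. On the other hand, it can be worse than the
nearest neighbor rule. In the splitting example, that rule has error close to
$\half$, while the error of the reconstruction approaches $0.646$.

The results also distinguish between ways of using a reconstruction. Naming
regions by their most frequent class, rather than by a permutation, lowers the
worst-case factor to exactly $2$. Choosing the most confident reconstruction
raises the guaranteed accuracy from $(A^*)^4$ to $(A^*)^2$.

All of the lower bounds concern procedures in which labels only name the
regions. If labels are also used to estimate $U$, and thus to move the
decision boundaries, the Bayes error can still be approached.
Theorem~\ref{any} shows that matching labels to regions does not suffice once
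there are three classes.

The paper has not determined the best factor for $\Rp$ at each fixed $c\ge3$,
nor the best error factor for a well chosen reconstruction or a general region
procedure. For general region procedures, Theorems~\ref{powers} and~\ref{any}
place the best exponent of $A^*$ between $3/2$ and $2$, and its value is left
open.

\end{document}
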